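\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dsym}{D_\alpha^{\leftrightarrow}}

\title{Fully Adaptive R\'enyi Composition via a Tilted Transcript}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a sequence of analyses of one dataset in which each analysis, along with its R\'enyi differential privacy parameter, is selected after seeing the earlier reports. Feldman and Zrnic proved that if the parameters almost surely sum to at most $B$, then the whole transcript is R\'enyi differentially private with parameter $B$. We give a simpler proof. The integrand that defines the R\'enyi divergence of one round becomes a probability density once it is normalized. Multiplying these densities expresses the divergence of the transcript as an exponential average of the sum of the per-round divergences, and an average of numbers bounded by $B$ is bounded by $B$. The proof needs no martingale, no induction on the remaining budget, and no earlier composition theorem.
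\end{abstract}

\section{Introduction}

An analyst who works with sensitive data will often decide how much privacy to spend on a query only after seeing the answers to earlier ones. Classical composition theorems do not cover this, since they require the privacy parameters to be set beforehand. Composition without this requirement is called \emph{fully adaptive}.

For pure differential privacy, full adaptivity causes no difficulty \cite{RRUV}. Let $p_t$ and $q_t$ be the densities of the $t$-th report on two neighboring datasets, given the earlier reports. The privacy guarantee of round $t$ is the pointwise inequality $p_t\le e^{\varepsilon_t}q_t$. These inequalities can be multiplied along a transcript, regardless of how the $\varepsilon_t$ were chosen.

R\'enyi differential privacy (RDP) \cite{Mironov} instead bounds an integral. Feldman and Zrnic \cite{FZ} showed that it too composes fully adaptively at no cost, and built their method of individual privacy accounting on this theorem. Their proof and the later ones carry a bound from one round to the next. In this note we write the RDP guarantee of each round in pointwise form, after which it suffices to multiply, as for pure differential privacy.

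We first describe the argument and compare it with earlier ones. Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:comp} contains the proof, and Section~\ref{sec:filter} recovers the R\'enyi filter and the individual filter of \cite{FZ}.

\subsection{Overview of main results}

Our contribution is a proof of the following theorem.

\begin{theorem}[Feldman and Zrnic \cite{FZ}]\label{thm:main}
Let $\alpha\ge1$ and $B\ge0$. For $t=1,\dots,k$, let the algorithm $\A_t$ be $(\alpha,\rho_t)$-RDP, where $\A_t$ and $\rho_t$ may both depend on the earlier reports $a_1,\dots,a_{t-1}$. The adaptive composition of $\A_1,\dots,\A_k$ is $(\alpha,B)$-RDP provided that $\rho_1+\dots+\rho_k\le B$ with probability one.
\end{theorem}

Take $\alpha>1$, and let $d_t\le\rho_t$ be the R\'enyi divergence of $p_t$ from $q_t$. The definition of $d_t$ says precisely that
\[
p_t^\alpha q_t^{1-\alpha}=e^{(\alpha-1)d_t}\,r_t\qquad\text{for a probability density } r_t .
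\]
Multiply over $t$. The left side becomes the integrand that defines the divergence of the whole transcript. The right side becomes at most $e^{(\alpha-1)B}\prod_t r_t$. Finally, $\prod_t r_t$ integrates to one, because it is the density of a third, \emph{tilted} transcript whose reports are drawn from $r_1,\dots,r_k$ in turn.

This is the entire argument. Section~\ref{sec:comp} adds only the treatment of null sets and of the order $\alpha=1$. There we prove the general form of the theorem \cite[Theorem 3.1]{FZ}, which allows any collection of dataset pairs.

\subsection{Related work}

Fully adaptive composition and privacy filters originate with Rogers, Roth, Ullman and Vadhan \cite{RRUV}. Feldman and Zrnic \cite{FZ} prove Theorem~\ref{thm:main} by showing that the $\alpha$-th power of the running likelihood ratio, discounted by the budget spent, is a supermartingale. They note a related argument of Cesar and Rogers \cite{CR}. Whitehouse et al.\ \cite{WRRW} extend the supermartingale method to approximate RDP. L\'ecuyer \cite{Lecuyer} gives a second proof, which bounds $k$ nested integrals from the inside out and cancels one privacy parameter at each step. Regehr et al.\ \cite{Regehr} recover the R\'enyi filter within a general theory of residual budgets, based on a Bellman equation for privacy loss distributions.

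The simplest earlier proof that we know is due to Haney et al.\ \cite{Haney}, who point out that their induction for interactive mechanisms also simplifies the proof in \cite{FZ}. In the present setting it runs as follows. The parameter $\rho_1$ is a constant. Conditionally on $a_1$, the remaining rounds form a shorter composition with budget $B-\rho_1$, to which the induction hypothesis applies. Mironov's composition theorem for two algorithms \cite{Mironov} then joins the first round to the rest.

That proof thus consists of a calculation with R\'enyi integrals, which gives the two-round theorem, and an induction over all budgets and conditioned continuations. Ours consists of a calculation alone. It is no longer than the one for two rounds with fixed parameters, and it handles all $k$ rounds with adaptive parameters at once. Prefixes, continuations and leftover budgets are never analyzed, and the budget enters only in the final inequality.

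The tool is classical. The density proportional to $p^\alpha q^{1-\alpha}$ is the exponential tilt familiar from hypothesis testing \cite{Chernoff}. Normalizing step by step and averaging the product of the normalizers is the idea behind Rosenbluth sampling \cite{RR}. For orders in $(0,1)$, the corresponding multiplicative decomposition belongs to the theory of Hellinger processes and geometric mean measures \cite{JS,DSV}. Our proof is also related to the original one: when $\rho_t=d_t$, the last term of the supermartingale in \cite{FZ} equals $\prod_t r_t/q_t$. What we add is the observation that starting from the densities $r_t$ makes the round-by-round privacy analysis unnecessary.

\section{Preliminaries}\label{sec:prelim}

Let $p$ and $q$ be finite-valued probability densities with respect to a common measure, which we omit from integrals. Their R\'enyi divergence is
\[
D_\alpha(p\|q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}\quad(\alpha>1),
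\qquad\qquad
D_1(p\|q)=\int p\log\frac pq .
\]
Both integrands are taken to be $0$ where $p=0$, and $+\infty$ where $p>0=q$. The divergence lies in $[0,\infty]$. Products in $[0,\infty]$ follow the rule $0\cdot\infty=0$, so the map $(x,y)\mapsto x^\alpha y^{1-\alpha}$ is multiplicative on all of $[0,\infty)^2$. We write $\Dsym(p\|q)=\max\{D_\alpha(p\|q),D_\alpha(q\|p)\}$, and we identify the output of an algorithm with its density.

For a dataset $S=(X_1,\dots,X_m)$, let $S^{-i}$ be $S$ with $X_i$ deleted.

\begin{definition}[\cite{Mironov}]
An algorithm $\A$ is $(\alpha,\rho)$-RDP if $\Dsym(\A(S)\|\A(S^{-i}))\le\rho$ for every $S$ and $i$.
\end{definition}

On input $S$, the \emph{adaptive composition} $\A^{(k)}$ draws $a_t\sim\A_t(a^{(t-1)},S)$ for $t=1,\dots,k$, where $a^{(t-1)}=(a_1,\dots,a_{t-1})$ is the history. It returns the transcript $a^{(k)}$. As in \cite{FZ}, we work with densities: the $t$-th report has a density with respect to a $\sigma$-finite measure $\mu_t$, such as counting or Lebesgue measure, and this density is jointly measurable in the history and the report.\footnote{This is no restriction when the report spaces have countably generated $\sigma$-algebras. Our proof concerns two datasets at a time, and it reads the same if $\mu_t$ is the probability kernel that averages $\A_t(a^{(t-1)},S)$ and $\A_t(a^{(t-1)},S')$. The densities then exist by Doob's theorem \cite[Chapter V]{Cinlar}: if $K,L$ are probability kernels into a countably generated space and $K(h,\cdot)\ll L(h,\cdot)$ for every $h$, then $dK(h,\cdot)/dL(h,\cdot)$ has a jointly measurable version.} Integrals over transcripts are taken against $\mu_1\otimes\dots\otimes\mu_k$.

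\begin{fact}\label{fact:product}
If each $a_t$ is drawn from a probability density $f_t(\,\cdot\mid a^{(t-1)})$, then the transcript has density $\prod_{t=1}^k f_t(a_t\mid a^{(t-1)})$. In particular, this product integrates to one.
\end{fact}

This is the usual product formula that defines the law of a sequential sample, and it is already needed to write down the density of $\A^{(k)}(S)$. To check the total mass, integrate out $a_k,\dots,a_1$ in this order by Tonelli's theorem; each integral equals one.

\section{Fully adaptive composition via tilting}\label{sec:comp}

Let $\cS$ be any set of pairs of datasets. For each $t$, let $\rho_t=\rho_t(a^{(t-1)})\in[0,\infty]$ be a function of the history such that
\begin{equation}\label{eq:rho}
\Dsym\big(\A_t(a^{(t-1)},S)\,\big\|\,\A_t(a^{(t-1)},S')\big)\le\rho_t\qquad\text{for all }(S,S')\in\cS .
\end{equation}
Theorem 3.1 of \cite{FZ} is the statement below with $\rho_t$ equal to the supremum of the left side over $\cS$. Theorem~\ref{thm:main} is the case in which $\cS$ consists of all pairs $(S,S^{-i})$.

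\begin{theorem}\label{thm:comp}
Let $\alpha\ge1$, $B\ge0$ and $(S,S')\in\cS$. If $\sum_{t=1}^k\rho_t\le B$ almost surely on each of the inputs $S$ and $S'$, then
\[
\Dsym\big(\A^{(k)}(S)\,\big\|\,\A^{(k)}(S')\big)\le B .
\]
\end{theorem}

\begin{proof}
Let $p_t$ and $q_t$ be the densities of $\A_t(a^{(t-1)},S)$ and $\A_t(a^{(t-1)},S')$, so that the two transcripts have densities $p=\prod_t p_t$ and $q=\prod_t q_t$. By symmetry it suffices to bound $D_\alpha(p\|q)$. Put $d_t=D_\alpha(p_t\|q_t)$, a function of $a^{(t-1)}$, and let $G$ be the set of transcripts with $\sum_t d_t\le B$. Since $d_t\le\rho_t$, the density $p$ vanishes almost everywhere outside $G$.

Suppose $\alpha>1$. By the definition of $d_t$,
\[
r_t=e^{-(\alpha-1)d_t}\,p_t^\alpha q_t^{1-\alpha}
\]
is a probability density in $a_t$. (After a history with $d_t=\infty$, which cannot occur within $G$, set $r_t=p_t$.) Hence, by Fact~\ref{fact:product},
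\begin{equation}\label{eq:key}
e^{(\alpha-1)D_\alpha(p\|q)}
=\int_G\ \prod_{t=1}^k p_t^\alpha q_t^{1-\alpha}
=\int_G e^{(\alpha-1)\sum_t d_t}\prod_{t=1}^k r_t
\le e^{(\alpha-1)B}.
\end{equation}

For $\alpha=1$ no tilt is needed, and the calculation is the familiar chain rule:
\[
D_1(p\|q)=\E_p\Big[\sum_t\log\frac{p_t}{q_t}\Big]=\E_p\Big[\sum_t d_t\Big]\le B .
\]
The second equality averages the $t$-th term over $a_t$. We may do so term by term because the negative part of $\log(p_t/q_t)$ is at most $q_t/p_t$, whose mean under $p$ is at most one.
\end{proof}

\begin{remark}
Suppose that $\alpha>1$ and that every $d_t$ is finite, and let $r=\prod_t r_t$. Integrating over all transcripts in \eqref{eq:key} gives, with no budget assumption, the identity
\[
D_\alpha(p\|q)=\frac1{\alpha-1}\log\E_{r}\Big[e^{(\alpha-1)\sum_t d_t}\Big].
\]
The densities $r$ and $p$ are positive on the same set. Under the hypothesis of Theorem~\ref{thm:comp}, it follows that $D_\alpha(p\|q)=B$ exactly when $\sum_t d_t=B$ almost surely on input $S$.
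\end{remark}

For the Gaussian mechanism, which is used in the applications of \cite{FZ}, the tilted transcript has a concrete meaning.

\begin{example}[Linear queries]
Let round $t$ report $\sum_j g_t(X_j)+N(0,\sigma^2 I)$ for an adaptively chosen vector-valued query $g_t$, and let $S'=S^{-i}$. Completing the square gives
\[
d_t=\frac{\alpha\|g_t(X_i)\|_2^2}{2\sigma^2},
\qquad
r_t=N\Big(\alpha\, g_t(X_i)+\sum_{j\ne i}g_t(X_j),\ \sigma^2I\Big).
\]
Thus $q$, $p$ and $r$ describe the same adaptive analysis, run with $X_i$ given weight $0$, $1$ and $\alpha$, respectively.
\end{example}

\section{R\'enyi privacy filters}\label{sec:filter}

For completeness we derive the two filters of \cite{FZ} from Theorem~\ref{thm:comp}. The algorithms in this section act on the privacy parameters, so we take these to be measurable functions of the history.

The \emph{R\'enyi filter} runs $\A_1,\dots,\A_k$ adaptively, but halts just before the first round $t$, if any, with $\rho_1+\dots+\rho_t>B$. It returns the reports produced so far. We handle the random length by padding with a dummy symbol, as in \cite{Lecuyer}.

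\begin{corollary}[{\cite[Theorem 4.3]{FZ}}]
If \eqref{eq:rho} holds, then for every $(S,S')\in\cS$ the outputs of the R\'enyi filter on $S$ and $S'$ have divergence $\Dsym$ at most $B$.
\end{corollary}

\begin{proof}
Once the filter halts, let each remaining round report a new symbol $\bot$, and give that round the parameter $0$. The resulting $k$ rounds satisfy \eqref{eq:rho}, and their parameters always sum to at most $B$, so Theorem~\ref{thm:comp} applies. Padding only relabels the outputs and therefore leaves the divergence unchanged.
\end{proof}

\subsection{Individual privacy accounting}

Fix a bound $n$ on the size of all datasets. For a data point $X$, let $\cS(X,n)$ consist of the pairs $(S,S^{-i})$ with $|S|\le n$ and $X_i=X$. Let $\rho_t(X)$ be a function of $X$ and the history that satisfies \eqref{eq:rho} for $\cS(X,n)$.

The \emph{individual filter} assigns a charge $c_t(X)$ to each point in each round. It calls $X$ \emph{active} in round $t$ if $\sum_{j<t}c_j(X)+\rho_t(X)\le B$. It sets $c_t(X)=\rho_t(X)$ for active points and $c_t(X)=0$ for the others, and then runs $\A_t$ on the active points of its input. The reduction below is that of Feldman and Zrnic.

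\begin{corollary}[{\cite[Theorem 4.5]{FZ}}]
The individual filter is $(\alpha,B)$-RDP.
\end{corollary}

\begin{proof}
Fix $S$ and $i$. The status and the charge of a point are determined by its own value and the history. After any given history, the active sets for the inputs $S$ and $S^{-i}$ therefore coincide if $X_i$ is inactive, and form a pair in $\cS(X_i,n)$ if $X_i$ is active. In both cases the filtered round satisfies \eqref{eq:rho} for $\cS=\{(S,S^{-i})\}$ with parameter $c_t(X_i)$. Since $\sum_t c_t(X_i)\le B$ by construction, Theorem~\ref{thm:comp} gives the claim.
\end{proof}

\end{document}
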